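# A Short Proof of Freund's Norm Bound for Quasi-Kernel Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund bounded the norms of quasi-kernel polynomials in terms of a Jordan decomposition of the $m\times m$ Hessenberg matrix of recurrence coefficients. His bound holds for degrees $n<m$ and for every positive semidefinite inner product. We give a short proof, based on the fact that the columns of the transforming matrix obey the same recurrence as the basis polynomials. The proof replaces the condition number of that matrix by a constant that is never larger and involves only the first $n+1$ columns. Freund's residual bounds for QMR and TFQMR, in exact arithmetic and before the final step, follow with the same improvement.

## §1. Introduction

A polynomial iteration for a nonsingular linear system

$$Ax=b \tag{1}$$

has residuals $r_n=\psi_n(A)r_0$, where $\psi_n$ has degree at most $n$ and $\psi_n(0)=1$. In the QMR method of Freund and Nachtigal [7] and in Freund's transpose-free method TFQMR [6], $\psi_n$ is chosen by a least squares problem built from the recurrence coefficients of a polynomial basis. Freund [4] named the resulting polynomials *quasi-kernel polynomials*.

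The main result of [5], Theorem 3 there, bounds the norm of such a polynomial by the value of a polynomial approximation problem on the Jordan blocks of a Hessenberg matrix $H$. The convergence theorems for both methods are deduced from it. The case of QMR with diagonalizable $H$ had been treated in [7, Theorem 6.1].

The proof in [5], which is the only one we know for the general statement, starts from a Gram matrix estimate quoted from [4]. It embeds the least squares problem in dimension $m$, identifies the Krylov subspaces of $H$ with coordinate subspaces, rewrites the problem as a minimal residual problem for $H$, and then applies a similarity transformation. The Jordan structure of $H$ is found by a separate eigenvector and rank argument.

We keep the Gram matrix estimate, which we prove, and replace all the remaining steps by reading the equation $JS=SH$ column by column. This gives a single identity, (9) below. The bound follows from it on taking norms, and the same identity determines the Jordan structure. No auxiliary minimization problem or Krylov subspace is needed.

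The ingredients have a history. That a quasi-minimal residual method is a true minimization in a basis-dependent norm is known from Barth and Manteuffel [1] and Eiermann and Ernst [3]; we use this in (5). The description of the Jordan basis of a Hessenberg matrix by its recurrence polynomials is classical; see Parlett [11], Maroulas and Barnett [9], and Zemke [13]. Identity (9) is a form of that description, and Corollary 3 is well known. Duintjer Tebbens and Meurant [2] give related closed formulas for quasi-residual norms in terms of eigenvalues and eigenvectors. What we contribute is the direct derivation of Freund's theorem, together with the smaller constant that it produces.

In §2 we define quasi-kernel polynomials. The bound is proved in §3 and applied to QMR and TFQMR in §4.

We write $\mathcal P_n$ for the complex polynomials of degree at most $n$, and

$$\mathcal R_n:=\{\psi\in\mathcal P_n \mid \psi(0)=1\}.$$

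The Euclidean vector norm and the induced matrix norm are denoted by $\|\cdot\|_2$. For a matrix $M$, the symbols $\sigma_{\min}(M)$, $\kappa_2(M)$ and $\lambda(M)$ stand for its smallest singular value, its Euclidean condition number and its spectrum.

## §2. Quasi-Kernel Polynomials

Let $\langle\cdot,\cdot\rangle$ be a positive semidefinite inner product on the complex polynomials, linear in the first argument, with seminorm $\|\cdot\|$. Fix polynomials $\varphi_0,\dots,\varphi_m$ with $\deg\varphi_j=j$. In particular, $\varphi_0$ is a nonzero constant. There are unique coefficients with

$$\lambda\varphi_{j-1}=\sum_{k=0}^{j}h_{k+1,j}\,\varphi_k,\qquad j=1,\dots,m, \tag{2}$$

and $h_{j+1,j}\neq0$. Put $h_{ij}:=0$ for $i>j+1$. For $1\le n\le m$, let

$$H_n:=[h_{ij}]\in\mathbf C^{(n+1)\times n},\qquad d_n:=[\,1/\varphi_0\ \ 0\ \cdots\ 0\,]^T\in\mathbf C^{n+1},\qquad G_n:=[\langle\varphi_j,\varphi_k\rangle]_{j,k=0}^n .$$

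The matrix $H_n$ has rank $n$, so the minimizer in the following definition is unique.

**Definition 1** (Freund [4]). *The $n$th quasi-kernel polynomial $\psi_n$ is the polynomial*

$$1-\lambda\sum_{j=1}^{n}\zeta_j\varphi_{j-1} \tag{3}$$

*whose parameter vector $z=[\zeta_1\ \cdots\ \zeta_n]^T$ minimizes $\|d_n-H_nz\|_2$.*

For $p=\sum_{k=0}^n c_k\varphi_k$, write $c(p):=[c_0\ \cdots\ c_n]^T$. With $y:=\overline{c(p)}$ we have

$$\|p\|^2=y^HG_ny\le\|G_n\|_2\,\|c(p)\|_2^2. \tag{4}$$

The polynomials (3) are exactly the members of $\mathcal R_n$, and by (2) the coefficient vector of (3) is $d_n-H_nz$. Thus $\psi_n$ has the shortest coefficient vector in $\mathcal R_n$, and (4) gives

$$\|\psi_n\|\le\|G_n\|_2^{1/2}\,\|c(\psi)\|_2\qquad\text{for all }\psi\in\mathcal R_n. \tag{5}$$

## §3. A Bound for the Norms of Quasi-Kernel Polynomials

Let $H:=[h_{ij}]_{i,j=1}^m$, which is $H_m$ without its last row. Let $S$ be any nonsingular matrix such that

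$$J:=SHS^{-1}=\operatorname{diag}(J_1,\dots,J_l) \tag{6}$$

is in Jordan form, with Jordan blocks $J_1,\dots,J_l$. Denote the columns of $S$ by $s_0,\dots,s_{m-1}$. For $1\le n\le m-1$, put $S_n:=[\,s_0\ \cdots\ s_n\,]$ and

$$\tau_n:=\frac{\|s_0\|_2}{\sigma_{\min}(S_n)},\qquad \varepsilon_n:=\min_{\psi\in\mathcal R_n}\ \max_{j=1,\dots,l}\|\psi(J_j)\|_2 .$$

The next theorem contains [5, Theorem 3], which is the inequality between the outer terms of (7) together with (8).

**Theorem 2.** *For $n=1,\dots,m-1$, the $n$th quasi-kernel polynomial satisfies*

$$\|\psi_n\|\ \le\ \frac{\tau_n}{|\varphi_0|}\,\|G_n\|_2^{1/2}\,\varepsilon_n\ \le\ \frac{\kappa_2(S)}{|\varphi_0|}\,\|G_n\|_2^{1/2}\,\varepsilon_n . \tag{7}$$

*If $H$ is diagonalizable, then*

$$\varepsilon_n=\min_{\psi\in\mathcal R_n}\ \max_{\lambda\in\lambda(H)}|\psi(\lambda)|. \tag{8}$$

**Proof:** Let $L:\mathcal P_m\to\mathbf C^m$ be the linear map with $L\varphi_k=s_k$ for $k<m$ and $L\varphi_m=0$. By (2), column $j$ of $JS=SH$ reads $J\,L\varphi_{j-1}=L(\lambda\varphi_{j-1})$, for $j=1,\dots,m$. So $L(\lambda p)=J\,Lp$ for all $p\in\mathcal P_{m-1}$. Starting from $L1=s_0/\varphi_0$, we get $L(\lambda^k)=J^ks_0/\varphi_0$ for $k\le m$, that is,

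$$Lp=p(J)\,s_0/\varphi_0,\qquad p\in\mathcal P_m. \tag{9}$$

For $\psi\in\mathcal R_n$, the left-hand side is $L\psi=S_nc(\psi)$. Hence

$$\sigma_{\min}(S_n)\,\|c(\psi)\|_2\ \le\ \|L\psi\|_2\ \le\ \frac{\|s_0\|_2}{|\varphi_0|}\,\max_j\|\psi(J_j)\|_2 .$$

Inserting this into (5) and minimizing over $\psi$ gives the first inequality in (7). The second holds because $\|s_0\|_2\le\|S\|_2$ and $\sigma_{\min}(S_n)\ge\sigma_{\min}(S)$. If $H$ is diagonalizable, the blocks $J_j$ are its eigenvalues, which gives (8). ■

The proof did not require any knowledge of the blocks $J_j$. Their description, which precedes the theorem in [5], is also a consequence of (9).

**Corollary 3.** *The eigenvalues of $H$ are the zeros of $\varphi_m$. Each zero has exactly one Jordan block, whose order is the multiplicity of that zero.*

**Proof:** By (9), $\varphi_m(J)s_0=0$ and $s_k=\varphi_k(J)s_0/\varphi_0$ for $k<m$. Hence $\varphi_m(J)$ annihilates every column of $S$, and $\varphi_m(J)=0$. Since $L$ is injective on $\mathcal P_{m-1}$, (9) also shows that $p(J)\ne0$ for every nonzero $p\in\mathcal P_{m-1}$. So $\varphi_m$ is a scalar multiple of the minimal polynomial of $J$. Its zeros are therefore the eigenvalues, and their multiplicities are the orders of the largest corresponding blocks. These orders already sum to $m$, so there are no other blocks. ■

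The constant $\tau_n$ can be smaller than $\kappa_2(S)$ by an arbitrarily large factor, even if $S$ is chosen to minimize $\kappa_2(S)$. For example, let $m\ge3$ and $0<\delta<1$, and take

$$\varphi_{m-1}=\delta(\lambda-1)^{m-1},\qquad \varphi_k=(\lambda-1)^k\quad(k\neq m-1).$$

Then $H-I$ has subdiagonal $1,\dots,1,1/\delta$ and no other nonzero entries, and $J$ is a single block with eigenvalue $1$. In terms of the unit vectors $e_i$, the matrix $S=[\,e_m\ \cdots\ e_2\ \ \delta e_1\,]$ satisfies (6) and gives $\tau_n=1$ for $n\le m-2$. On the other hand, every $S$ satisfying (6) has

$$1/\delta=\|H-I\|_2\le\kappa_2(S)\,\|J-I\|_2=\kappa_2(S).$$

## §4. Convergence Results for the QMR and TFQMR Algorithms

Consider (1) in exact arithmetic, with initial residual $r_0\ne0$, and take

$$\langle p,q\rangle:=(q(A)r_0)^H\,p(A)r_0,\qquad\text{so that}\qquad \|p\|=\|p(A)r_0\|_2 .$$

Let $\phi_0,\dots,\phi_\nu$, with $\deg\phi_j=j$, be the polynomials of the look-ahead Lanczos process, where $\nu$ is its termination index. As in [4, 5], the two methods are specified by $r_n=\psi_n(A)r_0$, where $\psi_n$ is the quasi-kernel polynomial of the following basis.

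- For QMR, $m=\nu$ and $\varphi_j$ is a multiple of $\phi_j$.
- For TFQMR, $m=2\nu$, and $\varphi_{2k}$ and $\varphi_{2k-1}$ are multiples of $\phi_k^2$ and $\phi_{k-1}\phi_k$, respectively.

For $j<m$, the polynomial is divided by its seminorm if that is nonzero. All other polynomials are left unscaled. For both methods, therefore,

$$|\varphi_0|=1/\|r_0\|_2,\qquad \|G_n\|_2\le\operatorname{trace}G_n\le n+1\quad(n<m). \tag{10}$$

As in [5], we quote one published property of the look-ahead Lanczos process [8, 12]:

$$\textit{every zero of the last Lanczos polynomial }\phi_\nu\textit{ is an eigenvalue of }A. \tag{11}$$

It is used only to state the last assertion of each theorem below in terms of $\lambda(A)$. Since $\tau_n\le\kappa_2(S)$, the two theorems contain Theorems 5 and 6 of [5].

**Theorem 4.** *Let $H$, $\tau_n$ and $\varepsilon_n$ be formed as in §3 from the QMR basis. Then, for $n=1,\dots,\nu-1$,*

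$$\|r_n^{\rm QMR}\|_2\le\|r_0\|_2\,\tau_n\,\sqrt{n+1}\;\varepsilon_n .$$

*If $H$ is diagonalizable, then*

$$\varepsilon_n\le\min_{\psi\in\mathcal R_n}\ \max_{\lambda\in\lambda(A)}|\psi(\lambda)|.$$

**Proof:** Insert (10) into (7). By Corollary 3 and (11), $\lambda(H)\subseteq\lambda(A)$, so the last assertion follows from (8). ■

**Theorem 5.** *Let $H$, $\tau_n$ and $\varepsilon_n$ be formed as in §3 from the TFQMR basis. The eigenvalues of $H$ are the zeros of $\phi_\nu$, and a zero of multiplicity $\mu$ has a single Jordan block, of order $2\mu$. For $n=1,\dots,2\nu-1$,*

$$\|r_n^{\rm TFQMR}\|_2\le\|r_0\|_2\,\tau_n\,\sqrt{n+1}\;\varepsilon_n .$$

*If all zeros of $\phi_\nu$ are simple, then*

$$\varepsilon_n\le\min_{\psi\in\mathcal R_n}\ \max_{\lambda\in\lambda(A)}\bigl(|\psi(\lambda)|+|\psi'(\lambda)|\bigr).$$

**Proof:** The first assertion is Corollary 3 with $\varphi_m=\phi_\nu^2$, and the residual bound follows from (7) and (10). If the zeros $\lambda_j$ of $\phi_\nu$ are simple, every block has order two, and

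$$\|\psi(J_j)\|_2=\left\|\begin{bmatrix}\psi(\lambda_j)&\psi'(\lambda_j)\\0&\psi(\lambda_j)\end{bmatrix}\right\|_2\le|\psi(\lambda_j)|+|\psi'(\lambda_j)|.$$

By (11), each $\lambda_j$ lies in $\lambda(A)$. ■

Finally, if the inner product is positive definite on $\mathcal P_n$, we may instead insert $\sigma_{\min}(G_n)^{1/2}\|c(\psi)\|_2\le\|\psi\|$ into (5). This gives

$$\|\psi_n\|\le\kappa_2(G_n)^{1/2}\min_{\psi\in\mathcal R_n}\|\psi\|,$$

which is the upper bound of [5, Theorem 2] and, for QMR, is due to Nachtigal [10]. The proof of Theorem 2 above is the same comparison, made with the norm $\|p(J)s_0\|_2$ in place of $\|p\|$.
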